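# Online Decision Making with Costly Observations in Populations with Few Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with costly observations, a decision-maker buys at most $m$ of $D$ features before choosing one of $A$ actions. Known regret bounds grow with the number of partial states, which is at least $\binom Dm$. We ask what happens when the population contains only $S$ distinct feature vectors, or *types*. The types are unknown and may be impossible to identify from $m$ features at a time. We show that the regret is nevertheless polynomial in $S$, $D$ and $m$, for both simultaneous and sequential observations.

If contexts are drawn uniformly from a finite list of records, the regret is $\tilde O(\sqrt{AS^{m/\lfloor m/2\rfloor}T})$ after a polynomial start-up cost. The exponent of $S$ is optimal for every fixed $m\ge2$. If the types have arbitrary frequencies, the regret is $\mathrm{poly}(S,m)\cdot\tilde O(D^{1/3}T^{2/3})$ for fixed numbers of actions and feature values, and this dependence on $D$ and $T$ is optimal. The second result rests on a method for learning all $m$-way marginals of a sparse distribution from a number of noisy entries that is linear in $D$.

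## 1 Introduction

A physician can order any of hundreds of tests, but only a few for each patient. A website can buy many attributes of a visitor, but only a few for each visit. Atan and van der Schaar (2016) modeled such decisions as a contextual multi-armed bandit (MAB) with costly observations (CMAB-CO). Their algorithms, Sim-OOS and Seq-OOS, keep estimates for every possible result of every set of at most $m$ tests. They left regret polynomial in the number of observations to future work.

Populations are often far less varied than the space of test results. A long panel of genetic markers may show only a few haplotypes, and the experiment of Atan and van der Schaar resamples a fixed list of patient records. This suggests a question: *is the regret controlled by the number of types in the population, in place of the number of partial states?*

If all features were visible, the learner could recognize each type and treat it as one context. The cap $m$ prevents this. Two populations with no type in common can look identical through every set of $m$ tests, as the even and odd binary strings of length $m+1$ do. The learner must therefore evaluate sets of tests that it has never ordered, on a population that it cannot identify.

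Our approach is to learn the linear relations that the test results satisfy. A relation of degree at most $m/2$ can be certified under the cap, because its square has degree at most $m$. A population with few types satisfies enough such relations to determine everything that a policy needs. Our contributions are the following.

1. For finite populations, we give an algorithm whose regret scales as $S\sqrt{AT}$ for even $m$ and as $S^{m/(m-1)}\sqrt{AT}$ for odd $m\ge3$. We prove matching lower bounds (Theorems 1 and 2).
2. We show that every $m$-way marginal of a measure with $S$ atoms can be estimated from $\mathrm{poly}(S,m)\cdot\tilde O(DX)$ noisy entries, where $X$ is the number of values per feature (Theorem 3).
3. For arbitrary frequencies, we obtain regret of order $D^{1/3}T^{2/3}$ with a polynomial prefactor. We prove that no smaller power of $T$ admits such a prefactor (Theorems 4 and 5).

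## 2 Related Work

### 2.1 MAB Literature

Let $\Psi_{\rm tot}$ be the number of partial states and $\mathcal P_{\le m}$ the family of sets of at most $m$ observations. Sim-OOS has regret $\tilde O((\sqrt A+\sqrt{|\mathcal P_{\le m}|})\sqrt{\Psi_{\rm tot}T})$, and Seq-OOS has regret $\tilde O((m\sqrt{DX}+\sqrt A)\sqrt{\Psi_{\rm tot}T})$. The non-stationary extension of Ghoorchian et al. (2023) also works with all partial states. Context-lumpable bandits (Lee et al., 2023; Lu and Zhang, 2026) exploit a small number of hidden groups, but the context is fully visible there. We know of no earlier bound for CMAB-CO in terms of the number of types.

Once a linear representation is available, we use standard tools: elimination with optimal designs (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020) and robust estimation (Camilleri et al., 2021). Our lower bounds use the averaging argument of Auer et al. (2002). The conflict between informative and profitable choices behind the rate $T^{2/3}$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006).

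### 2.2 MDP Literature

CMAB-CO is an episodic Markov decision process (MDP), so minimax results for tabular MDPs apply to it (Azar et al., 2017; Zhang et al., 2024). These bounds grow with the number of states, and at least $\binom Dm$ partial states are reachable even when $S=1$. The sequential problem is also a latent MDP whose hidden context is the type. General latent MDPs require exponentially many episodes in the number of hidden contexts (Kwon et al., 2021).

### 2.3 Budgeted Learning and Population Recovery

Learning from a few attributes per example goes back to Ben-David and Dichterman (1998). Population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Wigderson and Yehudayoff, 2016) reconstructs a sparse distribution from incomplete samples. By the parity example above, reconstruction can require seeing more than $\log_2S$ coordinates together. We recover only the marginals, and we do so for every $m\ge2$.

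### 2.4 Moment Problems and Query Learning

That a few moments can determine all others is the idea of the flat extension theorems (Curto and Fialkow, 1996; Laurent and Mourrain, 2008). Those theorems concern exact moments and assume a rank condition that need not hold here. Our exact procedure is the algorithm of Möller and Buchberger (1982), run on inner products and stopped at degree $\lfloor m/2\rfloor$.

Our noisy procedure combines barycentric spanners (Awerbuch and Kleinberg, 2008) with the halving method for membership queries (Hegedűs, 1995). Liu and Moitra (2024) use layered spanners to learn low-rank sequence distributions from conditional samples, and they also have to prevent errors from compounding across layers. Their queries return whole continuations, while ours involve at most $m$ coordinates.

## 3 Costly Observations in a Finite Population

### 3.1 Problem Formulation

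There are $D$ observations. Observation $i$ has between $2$ and $X$ possible states and a known cost $c_i\in[0,1]$. Fix a cap $2\le m\le D$ and put
$$k=\lfloor m/2\rfloor .$$
The horizon $T\ge2$ is known. Each time step $t$ proceeds as follows.

1. A state vector $\phi_t$ is drawn independently from an unknown distribution $p$.
2. The decision-maker pays to see at most $m$ of its entries. In the *simultaneous* protocol they are chosen at once. In the *sequential* protocol each choice may depend on the entries already seen.
3. She takes an action $a_t\in\{1,\dots,A\}$ and receives a reward $r_t\in[0,1]$. Its law depends only on $(a_t,\phi_t)$ and has unknown mean $\bar r(a_t,\phi_t)$.

A *partial state* $\psi$ assigns states to a set $\operatorname{dom}\psi$ of observations. Its size is $|\psi|=|\operatorname{dom}\psi|$ and its cost is $c(\psi)=\sum_{i\in\operatorname{dom}\psi}c_i$. Let $\Psi_j$ be the set of partial states of size at most $j$, so that $\Psi_{\rm tot}=|\Psi_m|\le(DX+1)^m$.

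We identify $\psi$ with the indicator function of the state vectors consistent with it. The empty partial state is then the constant $1$, and a product of partial states is a partial state or zero. For a measure $\mu$ we write $\mu(f)=\sum_\phi\mu(\phi)f(\phi)$. Define $\mu_a(\phi)=p(\phi)\bar r(a,\phi)$.

In either protocol, a policy $\pi$ has a set $\mathcal T(\pi)\subseteq\Psi_m$ of terminal partial states, which partition the state vectors. It takes an action $h(\psi)$ at each of them. Its gain is
$$\rho(\pi)=\sum_{\psi\in\mathcal T(\pi)}\big[\mu_{h(\psi)}(\psi)-c(\psi)p(\psi)\big]\in[-m,1].\tag{1}$$
Rewards and costs have equal weight, as in the theorems of Atan and van der Schaar. If $\rho^*$ is the best gain in the protocol, the regret is
$$\operatorname{Reg}_T=T\rho^*-\mathbb E\sum_{t=1}^T\big(r_t-c(\psi_t)\big),$$
where $\psi_t$ is the terminal partial state at time $t$. Our upper bounds hold in both protocols. Our lower bounds hold even for a sequential learner compared with the simultaneous optimum.

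The *types* are the points in the support of $p$, and there are at most $S$ of them. In this section, $p$ is uniform on an unknown list of $n$ records, with repetitions allowed. The learner knows $n$ but need not know $S\le n$.

### 3.2 Exact Completion Observation Selection (Exact-COS) Algorithm

Each $p(\psi)$ is a multiple of $1/n$. To *count* $\psi\in\Psi_m$, the algorithm observes $\operatorname{dom}\psi$ for $\lceil2n^2\ln(2T^2)\rceil$ steps and rounds the frequency of $\psi$ to the nearest such multiple.

For a medical example, let $m=2$ and let $y_i$ indicate that test $i$ is positive. Counting pairs can establish that $p((y_3-y_1-y_2)^2)=0$. Then $y_3=y_1+y_2$ for every patient, so $\mu_a(y_3y_4)=\mu_a(y_1y_4)+\mu_a(y_2y_4)$ for every treatment $a$. Tests 3 and 4 can thus be evaluated as a pair without being ordered together.

In general, fix a reference state for each observation. A *monomial* is a partial state that uses no reference state. We view it as a set of pairs (observation, state), and call its subsets its *divisors*. Give the pairs distinct powers of two as weights, and order monomials first by size and then by total weight.

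A monomial of size at most $k$ is *standard* if, on the support of $p$, it is not a linear combination of earlier monomials. Let $\Delta$ be the set of monomials of size at most $m$ whose divisors of size at most $k$ are all standard. Put $d=|\Delta|$, and let $\Lambda$ be the least odd integer above $8\ln(A\Psi_{\rm tot}T^2)$.

**Algorithm 1 (Exact-COS).**

1. Mark $1$ as standard. Go through the monomials $f$ of sizes $1,\dots,k$ in order, skipping those with a nonstandard proper divisor. Count the nonzero products $fb$, for each standard $b$ found so far. From the Gram matrix, either find that $f$ is standard or express it through earlier standard monomials.
2. Count every member of $\Delta$. For each $\psi\in\Psi_m$, compute $z_\psi\in\mathbb R^\Delta$ such that $\psi=\sum_{g\in\Delta}z_\psi[g]\,g$ on the support of $p$. This gives $p(\psi)$. If $p(\psi)>0$, put $x_{\psi,a}=e_a\otimes z_\psi/p(\psi)\in\mathbb R^{Ad}$.
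3. For each policy put $\Sigma_\pi=\sum_\psi p(\psi)\,x_{\psi,h(\psi)}x_{\psi,h(\psi)}^\top$, summing over its terminal states of positive probability. Start with all policies active. In rounds $j=1,2,\dots$ do the following.
   - Let $E$ be the sum of the ranges of the active $\Sigma_\pi$. Choose a distribution $\xi$ on active policies that maximizes the determinant of $\Sigma=\sum_\pi\xi(\pi)\Sigma_\pi$ on $E$. Write $\Sigma^+$ for the pseudoinverse.
   - Play $\Lambda$ blocks of $Ad\,4^{j+1}$ steps, drawing a fresh policy from $\xi$ at each step.
   - For each $x_{\psi,a}\in E$, estimate $\mu_a(\psi)/p(\psi)$ by the median of the block averages of $x_{\psi,a}^\top\Sigma^+x_{\psi_t,a_t}r_t$.
   - Estimate the active gains using (1). Deactivate every policy whose estimate is more than $2^{1-j}$ below the best.

### 3.3 Regret Bounds for the Exact-COS Algorithm

All proofs are in the supplementary material that follows the references.

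**Theorem 1.** *For every list of $n$ records with at most $S$ types, Exact-COS satisfies*
$$\operatorname{Reg}_T\le64\sqrt{Ad\Lambda T}+O\big(m\Lambda\,(Ad+n^2d+n^2S^2DX)\big),\qquad d\le mS^{m/k}.$$
*If $2^k>S$, then $d\le S$.*

In the resulting bound, the leading term depends on $D$ and $X$ only through the logarithm $\Lambda$. The exponent $m/k$ equals $2$ for even $m$ and is larger for odd $m$. This dependence on parity belongs to the problem itself.

**Theorem 2.** *Let $A\ge2$, let $D>m$ be one less than a power of two, and let $n=2^{m+1}(D+1)^k$. Suppose that observations are binary and free. For every learner and every $T\ge A\binom Dm$, there is an instance on a list of $n$ records with*
$$\operatorname{Reg}_T\ge\frac1{60}\sqrt{A\binom DmT}=\Omega_m\Big(\sqrt{An^{m/k}T}\Big).$$

Since $S\le n$, Theorem 1 is optimal up to logarithms for every fixed $m$, once $T$ exceeds a polynomial in $n$ and $A$.

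## 4 Costly Observations with Arbitrary Type Frequencies

### 4.1 Problem Formulation

We now assume only that $p$ has at most $S$ atoms, where $S$ is known. Types may be arbitrarily rare, so probabilities can no longer be rounded to their exact values.

This creates two difficulties. Repeated substitution of approximate relations can multiply the error at every degree. Also, checking the square of a relation to accuracy $\tau$ certifies the relation only to accuracy $\sqrt\tau$. We address the first by choosing bases in which every partial state has bounded coefficients. We address the second by measuring the first-order error terms directly.

### 4.2 Robust Completion Observation Selection (Robust-COS) Algorithm

Let $\mu$ be a nonnegative measure of mass at most $1$ with at most $S$ atoms, and let $0<\tau\le1/2$. A *query* at $\psi\in\Psi_m$ returns any number within $\tau$ of $\mu(\psi)$. Put
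$$s=S+1,\qquad\gamma=\frac1{2m^2s},\qquad\theta=13s^2\tau .$$

The procedure keeps a set $\mathcal V$ of candidates. Initially these are all nonnegative measures of mass at most $1$ with at most $S$ atoms, whose weights are multiples of $\tau/S$.

It also keeps a table $M$ on $\Psi_m$, with the convention $M(0)=0$. Some entries are *settled* and never change again. Every other entry $M(\psi)$ is a median of the values $q(\psi)$, $q\in\mathcal V$. A candidate $q$ *agrees* at $\psi$ if $|q(\psi)-M(\psi)|\le4\tau$. A partial state is *contested* if more than a fraction $\gamma$ of the candidates disagree there.

To *settle* a set of partial states, query each unsettled member $\psi$ and obtain an answer $y_\psi$.

- If $|y_\psi-M(\psi)|\le2\tau$, fix $M(\psi)$ at its current value.
- Otherwise fix it at $y_\psi$, and call the operation a *surprise*.

Then delete every candidate with $|q(\psi)-y_\psi|>2\tau$ for some queried $\psi$, and recompute the medians.

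Finally, for $G\subseteq\Psi_k$ define
$$\Gamma[G]=\big(M(gg')\big)_{g,g'\in G}+8s\tau I,\qquad\operatorname{vol}(G)=\frac{\det\Gamma[G]}{\theta^{|G|}},\qquad\operatorname{vol}(\emptyset)=1 .$$

**Algorithm 2 (Complete).** Start with $B_1=\dots=B_k=\emptyset$ and repeat the following steps.

1. Settle the set $Q$ of all members of $\Psi_m$ of the form $\ell bb'b''$, where $\ell\in\Psi_1$ and $b,b',b''\in\{1\}\cup B_1\cup\dots\cup B_k$.
2. While some partial state is contested, settle it.
3. Look for $1\le j\le k$, $f\in\Psi_j$ and $G\subseteq B_j\cup\{f\}$ with $|G|\le S$ and $\operatorname{vol}(G)>2\operatorname{vol}(B_j)$. If there are none, return $M$. Otherwise settle the nonzero products $gg'$ with $g,g'\in G$. If this is not a surprise, replace $B_j$ by $G$.

Robust-COS sets $\tau=(m^2ADX\ln^2T/T)^{1/3}$ and $\eta=2000m^2S^3\tau$. It runs Complete on each of $p,\mu_1,\dots,\mu_A$. To answer a query at $\psi$, it observes $\operatorname{dom}\psi$ for $\lceil\ln(2T^2)/(2\tau^2)\rceil$ steps. It averages $\psi(\phi_t)$ in the case of $p$, and it plays $a$ and averages $r_t\psi(\phi_t)$ in the case of $\mu_a$.

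It then replaces every table entry that is at most $\eta$ by zero. For the remaining time it follows a policy that maximizes (1) with the tables in place of the true measures. If $\tau>1/2$, it plays arbitrarily.

### 4.3 Regret Bounds for the Robust-COS Algorithm

**Theorem 3.** *Complete makes $O(m^4S^4DX\log(1/\tau))$ queries and returns a table with*
$$|M(\psi)-\mu(\psi)|\le2000\,m^2S^3\tau\qquad\text{for all }\psi\in\Psi_m .$$

In particular, every entry of every $m$-way marginal can be learned to accuracy $\varepsilon$ from $\tilde O(m^8S^{10}DX/\varepsilon^2)$ samples, each of which shows at most $m$ coordinates.

**Theorem 4.** *For every population with at most $S$ types, Robust-COS satisfies*
$$\operatorname{Reg}_T=O\big(m^4S^4(ADX)^{1/3}(T\log T)^{2/3}\big).$$

The next theorem shows that the slower rate in $T$ cannot be avoided by a better algorithm.

**Theorem 5.** *Let $A=X=4$ and $D=mL$ with $L\ge2$, and suppose that observations are free. For every learner and every $T$, there is an instance with $O_m(\log^mD)$ types on which*
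$$\operatorname{Reg}_T\ge\frac1{8m\,64^m}\min\Big\{T,\;L^{1/3}T^{2/3},\;\sqrt{L^mT}\Big\}.$$

Fix $m$, allow this many types, and let $L\le T\le L^{3m-2}$. Theorems 4 and 5 then show that the minimax regret is $D^{1/3}T^{2/3}$ up to powers of $\log D$.

They also exclude any bound $C_m(SD)^CT^\alpha$ in which $\alpha<2/3$ and $C$ are independent of $m$. To see this, choose $m$ with $(3m-2)(2/3-\alpha)>C$, take $T=L^{3m-2}$, and let $L$ grow.

## 5 Illustrative Results

We illustrate the bounds by calculation and report no experiments.

**Effect of the cap.** For a finite population, the leading term of Theorem 1 is as follows, omitting logarithms and powers of $m$.

| Cap | Leading term |
|---|---|
| $m=2,4,6,\dots$ | $S\sqrt{AT}$ |
| $m=3$ | $S^{3/2}\sqrt{AT}$ |
| $m=5$ | $S^{5/4}\sqrt{AT}$ |
| $m\ge2\log_2S+2$ | $S^{1/2}\sqrt{AT}$ |

The last row is the usual rate for $S$ fully visible contexts. A fixed even cap therefore squares the effective number of contexts.

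**Effect of the number of observations.** With $1000$ binary tests, $m=10$ and $S=100$, we have $\Psi_{\rm tot}>10^{26}$, while $d\le10^5$. With the four features in the experiment of Atan and van der Schaar, $\Psi_{\rm tot}$ is already small and our algorithms offer no advantage.

**Limits of the assumptions.** The start-up cost of order $n^2D$ in Theorem 1 cannot be removed (Remark 2). Nor can types be replaced by latent classes within which the test results are independent (Remark 1).

## 6 Conclusions

A small number of types makes CMAB-CO learnable with regret polynomial in the number of observations, even when the cap makes the types unidentifiable. For finite populations, the optimal rate at long horizons is $\sqrt{AS^{m/\lfloor m/2\rfloor}T}$ up to logarithms, for each fixed $m$. For arbitrary frequencies, $2/3$ is the best exponent of $T$ that admits a polynomial prefactor.

Our guarantees are statistical, and both algorithms take exponential time as stated. Efficient versions remain open, as does the best power of $S$ in Theorem 4.

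# Supplementary Material

Both algorithms stop at time $T$. If an inaccurate estimate makes an instruction impossible to follow, they play arbitrarily.

## A Proof of Theorem 1

By Hoeffding's inequality, each count is wrong with probability at most $T^{-2}$. All counts are therefore correct with probability at least $1-1/T$, and we work on this event.

**Lemma 1.** *Steps 1 and 2 of Exact-COS can be carried out with at most $S^2DX+d$ counts.*

*Proof.* The order on monomials has the following property:

(∗) If $b<f$ and $f,g$ have disjoint domains, then $bg$ is zero or a monomial earlier than $fg$.

Indeed, a nonzero $bg$ has size at most $|fg|$. If the sizes are equal, then $|b|=|f|$ and $b$ is disjoint from $g$, so the weights add and $bg<fg$.

The standard monomials are linearly independent on the support of $p$, so there are at most $S$ of them. On the support, the standard monomials before $f$ span all monomials before $f$. By (∗), a monomial with a nonstandard divisor is nonstandard, so Step 1 is right to skip it.

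For a tested monomial $f$, each product $fb$ has size at most $2k\le m$ and can be counted. Also $p(f^2)=p(f\cdot1)$. The Gram matrix in $L^2(p)$ thus gives the projection of $f$ onto the earlier standard monomials and the norm of the residual. The residual vanishes exactly when $f$ is nonstandard. Each tested monomial is a standard monomial extended by one pair. Hence at most $SDX$ are tested, with at most $S$ counts each.

Now let $g\notin\Delta$ be a monomial of size at most $m$. Write $g=fg'$ with disjoint domains, where $f$ is a minimal nonstandard divisor of size at most $k$. Then $f$ was tested, so we know an identity $f=\sum_{b<f}\alpha_bb$ on the support. By (∗), $g=\sum_b\alpha_b\,bg'$ expresses $g$ through earlier monomials. Induction along the order expresses $g$ through $\Delta$.

Finally, the indicator of a reference state is $1$ minus the indicators of the other states. Every $\psi\in\Psi_m$ is therefore a known combination of monomials of size at most $m$, which gives $z_\psi$. ∎

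**Lemma 2.** *We have $d\le mS^{m/k}$. If $2^k>S$, then $d\le S$.*

*Proof.* We use the Kruskal–Katona theorem in the form of Lovász (1979). If a family of $j$-element sets has $\binom yj$ members, where $y\ge j$ is real, then its members have at least $\binom yk$ distinct $k$-element subsets for each $k\le j$.

Apply this to the members of $\Delta$ of size $j>k$, if there are any. Their subsets of size $k$ are standard, so $\binom yk\le S$. The number $\binom yj^{1/j}$ is the geometric mean of the first $j$ terms of the decreasing sequence $(y-i)/(i+1)$, $i\ge0$. Hence $\binom yj\le\binom yk^{j/k}\le S^{j/k}$. Summing over sizes gives
$$d\le S+(m-k)S^{m/k}\le mS^{m/k}.$$

A standard monomial of size $k$ has $2^k$ standard divisors. If $2^k>S$ there is no such monomial, and $\Delta$ consists of standard monomials only. ∎

We now analyze Step 3. Let $\vartheta=(\mu_a(g))_{a,\,g\in\Delta}$. Each $\mu_a$ is carried by the support of $p$, so $x_{\psi,a}^\top\vartheta=\mu_a(\psi)/p(\psi)$. A policy ends at one of its terminal states $\psi$ exactly when $\psi(\phi_t)=1$. Writing $x_t=x_{\psi_t,a_t}$, the pairs $(x_t,r_t)$ within a round are therefore i.i.d., with
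$$\mathbb E[x_tx_t^\top]=\Sigma,\qquad\mathbb E[x_tr_t]=\Sigma\vartheta .$$

For $x\in E$, the variable $x^\top\Sigma^+x_tr_t$ has mean $x^\top\vartheta$ and second moment at most $x^\top\Sigma^+x$. By Chebyshev's inequality, a block average in round $j$ has error at most
$$2^{-j}\sqrt{x^\top\Sigma^+x/(Ad)}\tag{2}$$
with probability at least $3/4$. By Hoeffding's inequality, the error of the median exceeds (2) with probability at most $e^{-\Lambda/8}$. So with probability at least $1-1/T$, the bound (2) holds for all pairs $(\psi,a)$ estimated in all rounds.

Differentiating $\log\det$ at the maximizer $\xi$ in the direction of an active policy $\pi$ gives $\operatorname{tr}(\Sigma^+\Sigma_\pi)\le\dim E\le Ad$. By (2) and Jensen's inequality, the estimated gain of $\pi$ has error at most
$$2^{-j}\sqrt{\operatorname{tr}(\Sigma^+\Sigma_\pi)/(Ad)}\le2^{-j}.$$
An optimal policy thus stays active, and every policy active in round $j\ge2$ is within $8\cdot2^{-j}$ of optimal. That round contributes at most $32Ad\Lambda2^j$ to the regret.

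If round $J\ge2$ begins, then round $J-1$ was completed, so $Ad\Lambda4^J\le T$. The rounds after the first therefore contribute at most $64\sqrt{Ad\Lambda T}$ in total. The counts and the first round take
$$(S^2DX+d)\lceil2n^2\ln(2T^2)\rceil+16Ad\Lambda$$
steps at most, and each contributes at most $m+1$. The two failure events contribute at most $2(m+1)$. ∎

## B Proof of Theorem 2

Both lower bounds use the following fact. Let $P_0,\dots,P_K$ be laws of the history, and let $N_1,\dots,N_K\ge0$ be functions of the history whose sum is at most $T$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_{i=1}^K\mathbb E_iN_i\le\frac TK+T\sqrt{\frac1{2K}\sum_{i=1}^K\mathrm{KL}(P_0\|P_i)} .\tag{3}$$
We include the learner's random seed in the history. Given the past, the learner then follows a deterministic policy at each step, and observes its terminal state and the reward.

Alon et al. (1986) prove that if $D+1$ is a power of two and $2k+1\le D$, there is a uniform probability space of size $2(D+1)^k$ carrying $D$ uniform signs, any $2k+1$ of which are independent.

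For each set $I$ of $m$ observations, take this space and replace the signs in $I$ by fresh independent uniform signs. The result is uniform on a list of $n$ records, and any $m$ coordinates are still independent and uniform. Let $\chi_I$ be the product of the signs in $I$. In instance $(I,a)$, rewards are Bernoulli, with mean $\frac12+\varepsilon\chi_I(\phi)$ for action $a$ and mean $\frac12$ for all other actions. There are $K=A\binom Dm\ge6$ instances. Put $\varepsilon=\frac1{10}\sqrt{K/T}\le\frac1{10}$.

Let $P_0$ be the law of the history when all signs are independent and all means are $\frac12$. A fixed policy has the same distribution of terminal states under $P_0$ and in every instance. If the terminal domain is not $I$, it misses a fresh sign, so $\chi_I$ has conditional mean zero. The conditional mean reward in instance $(I,a)$ therefore differs from $\frac12$ only at steps with domain $I$ and action $a$. Let $N_{I,a}$ be the number of these steps.

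By the chain rule,
$$\mathrm{KL}(P_0\|P_{I,a})=-\tfrac12\ln(1-4\varepsilon^2)\,\mathbb E_0N_{I,a}\le4\varepsilon^2\,\mathbb E_0N_{I,a}.$$
By (3), some instance has $\mathbb E_{I,a}N_{I,a}\le T(\frac16+\frac{\sqrt2}{10})\le\frac T3$.

Observing $I$ and playing $a$ exactly when $\chi_I=1$ has gain $\frac12+\frac\varepsilon2$. The regret in that instance is thus at least $\varepsilon(T/2-T/3)=\sqrt{KT}/60$. Finally, $\binom Dm\ge\big(\frac{D+1}{2m}\big)^m=\Omega_m(n^{m/k})$. ∎

**Remark 1.** The same proof works when $p$ is uniform on all sign vectors. Conditioning on the signs in $I$ then gives $2^m$ latent classes. Within each class the observations are independent and the mean rewards are constant. For such mixtures, the regret is at least of order $\sqrt{A\binom DmT}$ although the number of classes does not depend on $D$.

## C Proof of Theorem 3

### C.1 Invariants

Round the weights of $\mu$ down to multiples of $\tau/S$. This gives a candidate within $\tau$ of $\mu$ at every partial state. It is never deleted, so $\mathcal V$ is never empty. The following facts follow from the definition of settling.

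- **(F1)** If $\psi$ is settled, then every $q\in\mathcal V$ agrees at $\psi$ and satisfies $|q(\psi)-\mu(\psi)|\le3\tau$. Also $|M(\psi)-\mu(\psi)|\le3\tau$.
- **(F2)** A surprise deletes at least half of $\mathcal V$, since all survivors lie strictly on one side of a median.
- **(F3)** Settling a contested state deletes at least a fraction $\gamma$ of $\mathcal V$. Either it is a surprise, or the entry keeps its value and every disagreeing candidate is deleted.

Whenever Step 3 begins, $Q$ is settled and no state is contested. A union bound gives one more fact at these times.

- **(F4)** For any collection of fewer than $2m^2s$ partial states, some $q\in\mathcal V$ agrees at all of them.

Let $G\subseteq B_j\cup\{f\}$ with $f\in\Psi_j$. At most $s$ of the products $gg'$ with $g,g'\in G$ are unsettled, so some candidate agrees at all these products. Its Gram matrix on $G$ is positive semidefinite of rank at most $S$, and is within $4s\tau$ of $(M(gg'))$ in operator norm. Hence, whenever Step 3 begins,
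$$\Gamma[G]\succ0,\qquad\text{and}\qquad\lambda_{\min}(\Gamma[G])\le12s\tau\ \text{ if }|G|=s.\tag{4}$$

### C.2 Number of Queries

The initial candidate set $\mathcal V_0$ satisfies $\ln|\mathcal V_0|\le S(D\ln X+\ln(1+S/\tau))$. By (F3), Step 2 makes at most $\gamma^{-1}\ln|\mathcal V_0|$ queries in total. By (F2), there are at most $\log_2|\mathcal V_0|$ surprises.

When $G$ replaces $B_j$, the entries of $\Gamma[G]$ have been fixed at the values used to select $G$. So $\operatorname{vol}(B_j)$ starts at $1$, more than doubles at each replacement, and is otherwise constant. By (4), (F1) and Hadamard's inequality,
$$\operatorname{vol}(B_j)\le\Big(\frac{1+3\tau+8s\tau}{\theta}\Big)^{|B_j|}\le\tau^{-S}.$$
There are therefore at most $kS\log_2(1/\tau)$ replacements.

Step 1 makes new queries only at the start and after a replacement, and $|Q|\le(DX+1)(kS+1)^3$. Each execution of Step 3 other than the last makes at most $s$ queries and ends in a surprise or a replacement. The procedure thus terminates after $O(m^4S^4DX\log(1/\tau))$ queries.

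### C.3 Bounded Approximations

From now on, $M$, $\mathcal V$, $Q$ and the $B_j$ have their final values.

**Lemma 3.** *Let $f$ be a partial state of size $j$, where $1\le j\le k$. There is a function $\hat f=\sum_{b\in B_j}\alpha_bb$ with all $|\alpha_b|\le2$ such that*
$$q\big((f-\hat f)^2\big)\le42s^2\tau$$
*for every $q\in\mathcal V$ that agrees at $f$ and at all products $fb$ with $b\in B_j$.*

*Proof.* If $f\in B_j$, take $\hat f=f$. Otherwise let $G=B_j\cup\{f\}$. We claim that $\operatorname{vol}(G)\le2\operatorname{vol}(B_j)$.

If $|G|\le S$, this is the stopping condition. If $|G|=s$, then (4) gives $\operatorname{tr}\Gamma[G]^{-1}\ge1/(12s\tau)$, so some diagonal entry $(\Gamma[G]^{-1})_{gg}$ exceeds $1/\theta$. By Cramer's rule,
$$\operatorname{vol}(G\setminus\{g\})=\theta\,(\Gamma[G]^{-1})_{gg}\operatorname{vol}(G)>\operatorname{vol}(G).$$
The stopping condition applied to $G\setminus\{g\}$ proves the claim.

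By (4), $\Gamma[G]$ is the Gram matrix of linearly independent vectors indexed by $G$. Project the vector of $f$ onto the span of the others, and let $\alpha_b$ be the coefficients. The squared length of the residual is $\det\Gamma[G]/\det\Gamma[B_j]$, which is at most $2\theta$ by the claim.

Replacing the vector of $b$ by this projection multiplies the Gram determinant of $B_j$ by $\alpha_b^2$. Using the vector of $f$ itself can only increase the result. Hence
$$\alpha_b^2\le\operatorname{vol}(G\setminus\{b\})/\operatorname{vol}(B_j)\le2,$$
again by the stopping condition.

Let $\zeta=(1,-\alpha)$ be the coefficient vector of $f-\hat f$, so that $\|\zeta\|_1\le2s$. The nonzero products within $B_j$ belong to $Q$, so $q$ agrees at all products within $G$. Therefore
$$q\big((f-\hat f)^2\big)\le\zeta^\top\Gamma[G]\zeta+4\tau\|\zeta\|_1^2\le26s^2\tau+16s^2\tau .\qquad∎$$

Put $\hat1=1$. Call the sum of the absolute coefficients of a linear combination its *weight*. Each $\hat f$ is then a combination of weight at most $2S$ of members of $\{1\}\cup B_1\cup\dots\cup B_k$ that have size at most $|f|$. In particular $|\hat f|\le2S$ pointwise.

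### C.4 Accuracy

Fix $\psi\in\Psi_m$ and write $\psi=\ell_1\cdots\ell_{|\psi|}$, where each $\ell_i$ has size one. A *block* is a product of at most $k$ consecutive factors, possibly none. There are at most $m^2$ nonempty blocks. Since $m^2s+1<2m^2s$, (F4) gives a candidate $q$ that agrees at $\psi$ and satisfies the conclusion of Lemma 3 for every block.

Let $\nu=\mu-q$, and let $\|\cdot\|$ be the norm of $L^2(\mu+q)$. By (F1) and the Cauchy–Schwarz inequality,
$$|\nu(g)|\le3\tau\quad(g\in Q),\qquad|\nu(FF')|\le\|F\|\,\|F'\|\quad\text{for all functions }F,F'.\tag{5}$$

**One step.** Let $f=f'\ell'$ be a nonempty block, where $\ell'$ is its first or last factor. Define
$$w=\widehat{f'}\,\ell'-\hat f=(f-\hat f)-(f'-\widehat{f'})\,\ell'.\tag{6}$$
The second expression and Lemma 3 give $q(w^2)\le168s^2\tau$. By the first expression and $\ell'^2=\ell'$, the function $w^2$ is a combination of weight at most $16S^2$ of products $bb'$ and $\ell'bb'$. These have size at most $2k\le m$, so the nonzero ones lie in $Q$. Thus $\mu(w^2)\le q(w^2)+48s^2\tau$, and
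$$\|w\|^2\le384s^2\tau=:\omega^2 .$$

**Errors add.** Multiplication by an indicator does not increase the norm. By (6), $\|f-\hat f\|\le\|f'-\widehat{f'}\|+\omega$. Induction on the size gives
$$\|f-\hat f\|\le k\omega\qquad\text{for every block }f.\tag{7}$$

**First-order terms.** Write $\psi=u\ell v$ as a product of consecutive blocks, with $|u|=|v|=\lfloor|\psi|/2\rfloor$ and $|\ell|\le1$. Then
$$\psi=\hat u\,\ell\,\hat v+(u-\hat u)\,\ell\,(v-\hat v)+(u-\hat u)\,\ell\,\hat v+(v-\hat v)\,\ell\,\hat u.\tag{8}$$
The first term is a combination of members of $Q$ of weight at most $4S^2$. It contributes at most $12S^2\tau$ to $|\nu(\psi)|$. By (5) and (7), the second contributes at most $k^2\omega^2$.

For the third term, let $w_i$ be the function (6) for the block $\ell_1\cdots\ell_i$ and its last factor, where $1\le i\le|u|$. Put $g_i=\ell_{i+1}\cdots\ell_{|u|}\,\ell$. Since $i\ge1$, this has size at most $k$ and is a block. Iterating (6) gives $(u-\hat u)\ell=\sum_iw_ig_i$, and so
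$$(u-\hat u)\,\ell\,\hat v=\sum_{i=1}^{|u|}\Big[w_i\,\hat g_i\,\hat v+w_i\,(g_i-\hat g_i)\,\hat v\Big].$$

The function $w_i\hat g_i\hat v$ is a combination of weight at most $16S^3$ of products $bb'b''$ and $\ell_ibb'b''$. Each has size at most $i+|g_i|+|v|=|\psi|\le m$, so it is zero or lies in $Q$. Hence $|\nu(w_i\hat g_i\hat v)|\le48S^3\tau$. By (5), (7) and $|\hat v|\le2S$, we also have $|\nu(w_i(g_i-\hat g_i)\hat v)|\le2Sk\omega^2$.

The third term of (8) thus contributes at most $k(48S^3\tau+2Sk\omega^2)$. Reversing the order of the factors gives the same bound for the fourth.

Finally, $q$ agrees at $\psi$, $\omega^2\le1536S^2\tau$ and $k\le m/2$. Therefore
$$|M(\psi)-\mu(\psi)|\le4\tau+12S^2\tau+96kS^3\tau+5Sk^2\omega^2\le7792\,k^2S^3\tau\le2000\,m^2S^3\tau .\qquad∎$$

## D Proof of Theorem 4

If $\tau>1/2$, the claim follows from $\operatorname{Reg}_T\le(m+1)T$. Otherwise, by Hoeffding's inequality, all queries completed by time $T$ are accurate to $\tau$ with probability at least $1-1/T$. Each of $p,\mu_1,\dots,\mu_A$ is nonnegative, has mass at most $1$ and has at most $S$ atoms. By Theorem 3, every returned table is accurate to $\eta$.

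After small entries are replaced by zero, all tables are exact wherever $p(\psi)=0$ and are accurate to $2\eta$ elsewhere. A policy has at most $S$ terminal states of positive probability. By (1), every gain is estimated to within $2(m+1)S\eta$, so the chosen policy is within $4(m+1)S\eta$ of optimal.

Since $\log(1/\tau)=O(\log T)$, the queries take $O(m^4S^4ADX\tau^{-2}\log^2T)$ steps. Hence
$$\operatorname{Reg}_T=O\big(m^5S^4ADX\,\tau^{-2}\log^2T+m^3S^4\tau T+m\big).$$
For the chosen $\tau$ this is $O(m^3S^4\tau T)$, which implies the claim. ∎

## E Proof of Theorem 5

**A small sample space.** Put $n_0=\lfloor8m2^m\ln(2L+1)\rfloor+1$ and draw $n_0$ uniform strings from $\{\pm1\}^L$. By the Chernoff bound, a given assignment to $j\le m$ coordinates has frequency below $2^{-j-1}$ with probability at most $\exp(-n_02^{-m}/8)$. There are at most $(2L+1)^m$ assignments, so for some draw none has such a low frequency.

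Fix such a draw, append the negation of each string, and let $\kappa$ be uniform on the resulting list. Under $\kappa$, each coordinate is exactly unbiased. Every assignment to $j\le m$ coordinates has probability at least $2^{-j-1}$.

**The instances.** Divide the observations into $m$ groups of size $L$. A *transversal* is a set with exactly one observation from each group. There are $K=L^m\ge4$ transversals. Let $W$ be the minimum in the theorem, and put $\varepsilon=W/(4T)\le1/4$.

In instance $0$, draw uniform signs $u_1,\dots,u_m$ and strings $y_1,\dots,y_m\sim\kappa$, all independently. Observation $i$ of group $g$ has state $(u_g,y_g[i])$. An action is a pair of signs $(a_1,a_2)$. Its reward is Bernoulli with mean $\frac12+\frac14a_1U$, where $U=\prod_gu_g$.

For a transversal $I$, instance $I$ makes the following change, independently with probability $\varepsilon$. The $m$ signs $y_g[i]$ belonging to $I$ are overwritten by fresh uniform signs, and $\frac14a_2\chi$ is added to the mean reward, where $\chi$ is their product. We take $\bar r(a,\phi)$ to be the conditional mean given the state vector. Since rewards are Bernoulli, this leaves the joint law of the state vector and the reward unchanged.

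Every instance has at most $2^m(2n_0)^m2^m=O_m(\log^mD)$ types. Write $p_0$ and $p_I$ for the distributions of the state vector.

**What one step reveals.** Let $\psi$ be a terminal state with domain $J$. If $J\ne I$, then $J$ misses a member of $I$, so the added term has conditional mean zero.

Suppose first that $J$ is a transversal. The $2m$ signs in $\psi$ are independent and uniform whether or not the change occurs, so $p_I(\psi)=p_0(\psi)$. If $J\ne I$, the conditional mean reward is $\frac12+\frac14a_1U$ in both instances. If $J=I$, instance $I$ adds $\frac\varepsilon4a_2$ times the product of the observed $y$-signs. Both means then lie in $[\frac18,\frac78]$, so the divergence between the reward laws is at most $\frac{64}7(\varepsilon/4)^2\le\varepsilon^2$.

Suppose next that $J$ is not a transversal. Since $|J|\le m$, it misses a whole group, and the conditional mean reward is $\frac12$ in both instances. If $J\cap I=\emptyset$, then $p_I(\psi)=p_0(\psi)$. If $\psi$ shows two different values of some $u_g$, both probabilities vanish.

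In the remaining case, a group with $j\ge1$ observed members contributes a factor of at least $2^{-j-2}\ge8^{-j}$ to $p_0(\psi)$. So $p_0(\psi)\ge8^{-m}$. We also have $|p_I(\psi)-p_0(\psi)|\le\varepsilon$ and $p_I(\psi)\ge p_0(\psi)/2$. Thus
$$\frac{(p_0(\psi)-p_I(\psi))^2}{p_I(\psi)}\le2\cdot64^m\varepsilon^2\,p_0(\psi).$$

Let $N_I$ be the number of steps with domain $I$. Let $H$ be the number of steps whose domain is not a transversal, and $H_I$ the number of those whose domain meets $I$. Bound the divergence between the laws of the terminal state by the $\chi^2$ divergence. The chain rule then gives
$$\mathrm{KL}(P_0\|P_I)\le\varepsilon^2\big(2\cdot64^m\,\mathbb E_0H_I+\mathbb E_0N_I\big).\tag{9}$$

**The regret.** Suppose that the regret is below $W/(8m64^m)$ in every instance. In instance $0$, a transversal achieves gain $\frac34$. No step has a larger conditional mean reward, and the steps counted by $H$ have conditional mean $\frac12$. Hence $\mathbb E_0H\le W/(2m64^m)$.

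A fixed set of at most $m$ observations meets at most a fraction $m/L$ of the transversals. Averaging (9) over $I$ gives
$$\frac1K\sum_I\mathrm{KL}(P_0\|P_I)\le\varepsilon^2\Big(\frac WL+\frac TK\Big)=\frac{W^3}{16LT^2}+\frac{W^2}{16KT}\le\frac18 .$$
By (3), some $I$ has $\mathbb E_IN_I\le T/4+T/4=T/2$.

In that instance, observing $I$ achieves gain $\frac34+\frac\varepsilon4$. No step has a larger conditional mean reward, and every step with another domain has conditional mean at most $\frac34$. The regret is therefore at least $\varepsilon T/8=W/32$, which contradicts the supposition. ∎

**Remark 2.** Take an integer $1\le j\le L^{m-1}$ and $T=Lj^3$. Then $W=Lj^2$ and $\varepsilon=1/(4j)$, so all the instances above are uniform on lists of $n=4j(8n_0)^m$ records. The lower bound becomes $\Omega_m(Dn^2/\log^{2m}D)$. For fixed $m$, the leading term of Theorem 1 is smaller than this by a factor $\sqrt{Lj}$, up to logarithms. The additive term of order $n^2D$ in Theorem 1 is therefore necessary in this range.
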